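# Exact Generalized Neural Collapse under Weight Decay: Sphere, Self-Duality and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Generalized Neural Collapse* hypothesis predicts that, when classes outnumber feature dimensions, features and classifiers coincide and spread uniformly over a sphere. Earlier proofs build the sphere into the model or take equal norms for granted. We show that weight decay alone produces it exactly as the class number $C$ grows, without sending the weight decay to zero. For every dimension $d\ge4$ and every weight decay below an absolute constant, we prove a sharp lower bound, with a stability term, for the cross-entropy unconstrained feature model. It follows that every class of every global minimizer is self-dual and has the same norm, up to an error smaller than any power of $1/C$, and that the directions become uniform. In dimension two the conclusion is false for every sufficiently small weight decay.

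## 1 Introduction

Papyan et al. [2] found that the last-layer features and classifiers of a trained network form a regular simplex, a phenomenon they named *Neural Collapse*. A regular simplex with $C$ vertices needs dimension $d\ge C-1$. For larger $C$, Liu et al. [3] proposed the *Generalized Neural Collapse* hypothesis: class means have equal norms, agree with the classifiers, and are uniformly spread over a sphere.

The theorems in [4–7] concern vectors constrained to a sphere, so they do not explain why a sphere should appear. Gao et al. [1] study ordinary weight decay and argue that a *Grassmannian Frame* arises as the norms diverge. From a simulation, they suggest that divergence may be unnecessary. Their argument takes equal norms as given, however, and Jiang et al. [6] report unequal norms in networks trained with weight decay. This leaves a basic question: does a fixed weight decay produce the sphere?

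**First Contribution.** We prove that it does, in the limit of many classes, for $d\ge4$ and all weight decays below a threshold independent of $d$. We determine the radius and the limiting optimal loss exactly. Equal norms and self-duality hold for all classes simultaneously, with error $\exp(-cC^{1/(d-1)}\log C)$.

**Second Contribution.** We show that the answer depends on the dimension. In the plane, with small weight decay, global minimizers stay a fixed distance from all self-dual equal-norm configurations as $C\to\infty$.

## 2 Preliminary

### 2.1 Neural Collapse

There are $C$ classes with $N/C$ samples each. The classifiers $M_y$ and features $z_{y,i}$ are free vectors in $\mathbb R^d$. We use the bias-free objective of [1]:
$$
\mathcal L(M,Z)=\sum_{y,i}\Big(-\log\frac{e^{\langle M_y,z_{y,i}\rangle}}{\sum_{y'}e^{\langle M_{y'},z_{y,i}\rangle}}+\frac\omega2|z_{y,i}|^2\Big)+\frac\lambda2\sum_y|M_y|^2 .
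$$
As in [1], we set $\lambda=\omega N/C$. Any other ratio reduces to this one by rescaling $M$ and $Z$ reciprocally, which replaces $\omega$ by $\sqrt{\lambda\omega C/N}$. Write
$$F(M,Z)=\mathcal L(M,Z)/N-\log C .$$
The four properties of interest, numbered as in [1], are variability collapse (**NC1**), self-duality (**NC2**), the geometry of the classifiers (**NC3**) and nearest-mean classification (**NC4**).

### 2.2 The Spherical Benchmark

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. For $0<\omega<1$ define
$$
\phi(\tau)=\int e^{-\tau(1-u_1)}\,d\sigma(u),\qquad F_\star=\min_{\tau\ge0}\{\log\phi(\tau)+\omega\tau\}.
$$
The function being minimized is strictly convex, and its slope increases from $\omega-1$ to $\omega$. It therefore has a unique minimizer $t>0$. Put $\rho=\sqrt t$.

**Definition 2.1 (Deviation).** For $x,z\in\mathbb R^d$,
$$\operatorname{dev}(x,z)=\min\Big\{1,\ \min_{|u|=1}\big(|x-u|^2+|z-u|^2\big)\Big\}.$$

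## 3 Main Results

The proofs are in the Appendix.

### 3.1 Warmup: Normalized Perspective

If equal norms and self-duality are imposed, the uniform distribution is known to be optimal [4, 5]. We record a quantitative version.

**Proposition 3.1.** *Let $d\ge2$, $\tau>0$, and $M_y=z_{y,i}=\sqrt\tau\,u_y$ with $|u_y|=1$. For every spherical harmonic $Y$ of positive degree there is $c(Y,\tau)>0$ such that*
$$F(M,Z)\ge\log\phi(\tau)+\omega\tau+c(Y,\tau)\Big(\frac1C\sum_yY(u_y)\Big)^2 .$$

### 3.2 Optimization Perspective

We now impose nothing on $M$ and $Z$.

**Theorem 3.2 (Sharp Loss Bound).** *There are absolute constants $\omega_0,c_0>0$ such that, for all $d\ge4$, $0<\omega\le\omega_0$, $C$, $N$, $M$ and $Z$,*
$$
F(M,Z)\ \ge\ F_\star+\frac{c_0d}{N}\sum_{y,i}\operatorname{dev}\Big(\frac{M_y}\rho,\frac{z_{y,i}}\rho\Big).
$$

**Theorem 3.3 (Exact Generalized Neural Collapse).** *Fix $d\ge4$ and $0<\omega\le\omega_0$. There is $c=c(d,\omega)>0$ such that the following holds for all large $C$, with $\varepsilon_C=\exp(-cC^{1/(d-1)}\log C)$. We have $0\le\min F-F_\star\le\varepsilon_C$, and every global minimizer satisfies:*

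**(NC1)** *$z_{y,i}$ equals its class mean $\bar z_y$ for all $y,i$.*

**(NC2)** *$|\bar z_y-M_y|\le\varepsilon_C$ for all $y$.*

**(NC3)** *$\big||M_y|-\rho\big|\le\varepsilon_C$ for all $y$, and for every polynomial $Y$,*
$$\frac1C\sum_yY(M_y/\rho)=\int Y\,d\sigma+O_{Y,d,\omega}(\varepsilon_C).$$

**(NC4)** *For all $z\in\mathbb R^d$ and all $y,y'$,*
$$\Big|\langle M_y-M_{y'},z\rangle-\tfrac12\big(|z-\bar z_{y'}|^2-|z-\bar z_y|^2\big)\Big|\le(1+|z|)\,\varepsilon_C .$$

**Remark 3.4.** The radius $\rho$ is finite and independent of $C$. Thus diverging norms are not needed for the sphere to form, as suspected in [1]. The uniformity in (NC3) is that of an approximate spherical design. We do not claim that minimizers are optimal packings at finite $C$.

**Remark 3.5.** Theorem 3.2 also applies away from optimality. Any algorithm that reaches $F\le F_\star+\xi$ has mean deviation at most $\xi/(c_0d)$.

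## 4 Further Exploration

### 4.1 Motivation

Proposition 3.1 holds in every dimension, so one might expect the restriction on $d$ to be purely technical. Some restriction is in fact necessary.

### 4.2 Analysis for the Plane

**Theorem 4.1 (Failure in the Plane).** *Let $d=2$ and let $\omega>0$ be sufficiently small. There is $c(\omega)>0$ such that, for all large $C$, we have $\min F\le F_\star-c(\omega)$, and every global minimizer satisfies*
$$\max_{y,i}|z_{y,i}-M_y|+\max_{y,y'}\big||M_y|-|M_{y'}|\big|\ \ge\ c(\omega).$$

### 4.3 Insight and Discussion

The competing configuration has two concentric layers, with the longer classifiers paired with the longer features. This pairing raises the average correct logit. It also raises the weight decay term and the softmax denominator. In the plane the gain slightly exceeds the cost.

Hence no dimension-independent argument can replace an arbitrary configuration by a self-dual spherical one without increasing the loss. A proof of Theorem 3.2 has to compare these effects quantitatively.

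## 5 Conclusion

For $d\ge4$, a small fixed weight decay makes global minimizers self-dual and uniform on a sphere as $C\to\infty$. For $d=2$ it does not. We have not settled $d=3$ or the range $\omega_0<\omega<1$, and we have not computed $\omega_0$. We make no claim that gradient descent finds a global minimizer.

## References

[1] P. Gao, Q. Xu, P. Wen, H. Shao, Z. Yang, Q. Huang. A study of neural collapse phenomenon: Grassmannian frame, symmetry and generalization. arXiv:2304.08914, 2023.

[2] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

[3] W. Liu, L. Yu, A. Weller, B. Schölkopf. Generalizing and decoupling neural collapse via hyperspherical uniformity gap. *ICLR*, 2023.

[4] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

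[5] J. Lu, S. Steinerberger. Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.*, 2022.

[6] J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, Z. Zhu. Generalized neural collapse for a large number of classes. *ICML*, 2024.

[7] J. Alcala, R. Andreeva, V. Kobzar, D. Mixon, S. Na, S. Sule, Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

[8] Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

[9] T. Leinster, M. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 2016.

[10] C. Paciorek, M. Schervish. Spatial modelling using a new class of nonstationary covariance functions. *Environmetrics*, 2006.

[11] H. Cohn, A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 2007.

[12] A. Bondarenko, D. Radchenko, M. Viazovska. Optimal asymptotic bounds for spherical designs. *Ann. of Math.*, 2013.

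## Appendix A. Related Work

Zhu et al. [8] analyze weight decay when a simplex fits in the feature space. For many classes, [4, 5] prove uniformity when the two families of vectors are tied and normalized. The papers [6, 7] untie them but keep the normalization.

The proof of self-duality in [1] uses a contraction matrix whose largest eigenvalue is below one only if $\omega>C$. In that range the global minimizer is zero. We use no result from [1].

Several ideas below have earlier sources:

- Gaussian convolution followed by Jensen's inequality, and super-polynomially accurate discretization of the sphere, appear in [5].
- For symmetric similarity matrices, [9] shows that the logarithmic and quadratic problems in Lemma C.2 are equivalent, and that this fails without symmetry. Our lemma is a one-sided substitute.
- Gaussian kernels of variable width are those of [10].
- Bounding an energy by a positive definite minorant is the linear programming method; see [11].

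## Appendix B. Proof of Proposition 3.1

For $\tau>0$ let $g_{u,\tau}(\zeta)=(2\tau/\pi)^{d/4}e^{-\tau|\zeta-u|^2}$. Completing the square gives
$$
\int_{\mathbb R^d} g_{u,\tau}\,g_{u',\tau'}=\Big(\frac{2\sqrt{\tau\tau'}}{\tau+\tau'}\Big)^{d/2}\exp\Big(-\frac{\tau\tau'}{\tau+\tau'}|u-u'|^2\Big).\tag{1}
$$
Put $g=\int g_{u,\tau}\,d\sigma(u)$ and $d\Pi=g^2d\zeta/\phi(\tau)$. By (1), $\Pi$ is a probability measure and each $p_u=g_{u,\tau}/g$ is a probability density with respect to $\Pi$. Let $\bar p=C^{-1}\sum_yp_{u_y}$. The inequalities of Jensen and Pinsker give
$$
F-\log\phi(\tau)-\omega\tau=\frac1C\sum_y\log\int p_{u_y}\bar p\,d\Pi\ \ge\int\bar p\log\bar p\,d\Pi\ \ge\ \tfrac12\|\bar p-1\|_{L^1(\Pi)}^2 .
$$
For $r>0$ the function $s\mapsto e^{rs}$ has positive Gegenbauer coefficients. The Funk–Hecke formula therefore gives $\int Y(\zeta/|\zeta|)p_u\,d\Pi=c_YY(u)$ with $c_Y>0$. Also $\int Y(\zeta/|\zeta|)\,d\Pi=0$. Testing $\bar p-1$ against this bounded function finishes the proof. ∎

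## Appendix C. Proof of Theorem 3.2

### C.1 Background

**Symbols.** In this appendix, $c$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. When two objects are compared, quantities belonging to the second carry a prime, and $\Delta x=x-x'$, $\bar x=(x+x')/2$. Symbols introduced inside the proof of a lemma are local to it. Set
$$k=\tfrac{d-1}2,\qquad\mu=\omega t,\qquad L=\log(1/\omega),\qquad J=-\log\phi(t).$$

**Proof Sketch.** We allow arbitrary weights on the samples. At the optimal weights, Lemma C.2 bounds the exponential of the loss from below by a symmetric quadratic form. Lemma C.3 assigns to each classifier–feature pair a point of the sphere and a width. From these we build a positive definite minorant of the form that is exact on the self-dual sphere.

### C.2 Lemmas

**Lemma C.1 (Spherical Integral).** *Let $d\ge3$ and $\omega\le1/2$. Then $k(1-\omega)\le\mu\le k$ and $kL\le J\le k(L+1)$. The function $\tau^k\phi(\tau)$ is nondecreasing, and for all $H>0$,*
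$$\log\frac{\phi(tH)}{\phi(t)}\ge-\mu\log H-\frac{2k^2(H-1)^2}{tH}.\tag{2}$$

*Proof.* Under the probability measure $e^{-\tau(1-u_1)}d\sigma/\phi(\tau)$, the variable $\xi=\tau(1-u_1)$ has density proportional to $q(\xi)^{k-1}e^{-\xi}$ on $[0,2\tau]$, where $q(\xi)=\xi(1-\xi/(2\tau))$. The normalizing integral is a constant multiple of $\tau^k\phi(\tau)$, and it increases with $\tau$. Hence
$$S(\tau):=\mathbb E\xi=-\tau\phi'(\tau)/\phi(\tau)\le k.$$
Also $S\le\tau$, since $\mathbb Eu_1\ge0$.

Integration by parts gives $\mathbb E[f'q]=\mathbb E[f\cdot(q-k+k\xi/\tau)]$. Taking $f=1$ gives $S\ge\mathbb Eq=k(1-S/\tau)$, so $S\ge k\tau/(\tau+k)$. Since $S(t)=\mu$, we obtain $1/\omega-1\le t/k\le1/\omega$. The bounds on $\mu$ and on $J=\int_0^tS(\tau)\,d\tau/\tau$ follow.

Taking $f=\xi-S$ and using $\operatorname{Cov}(\xi,\xi^2)\ge0$ gives $k(1-k/\tau)\le(1+k/\tau)\operatorname{Var}\xi$. Therefore
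$$(\tau\partial_\tau)^2\log\phi=\operatorname{Var}\xi-S\ge-2k^2/\tau.$$
Integrate twice in $\log\tau$ starting from $t$, and use $1/H-1+\log H\le(H-1)^2/H$. ∎

**Lemma C.2 (Symmetrization).** *Let $A$ be a square matrix with positive entries. Suppose $\pi$ minimizes $\sum_i\pi_i\log(A\pi)_i$ over probability vectors, with value $F_0$. Then $\log(A\pi)_i\le F_0+1$ on the support of $\pi$. Moreover, there is a probability vector $\tilde\pi$ with the same support such that, whenever $\theta_{ij}=1-\theta_{ji}\in(0,1)$,*
$$
\sum_{i,j}\tilde\pi_i\tilde\pi_j\,W(\theta_{ij})A_{ij}^{\theta_{ij}}A_{ji}^{\theta_{ji}}\le e^{F_0},\qquad W(\theta)=\frac{2\theta(1-\theta)}{\theta^\theta(1-\theta)^{1-\theta}} .
$$
*If $\theta=1/(1+e^{2\delta})$, then $W(\theta)\ge\operatorname{sech}^2\delta\cdot\max\{\operatorname{sech}\delta,\frac12\}$.*

*Proof.* Put $Q_{ij}=A_{ij}/(A\pi)_i$ and $R_j=\sum_i\pi_iQ_{ij}$, so that $\sum_j\pi_jR_j=1$. First-order optimality says that $\log(A\pi)_i+R_i$ is constant on the support. Averaging shows that the constant is $F_0+1$. This proves the first claim and gives $A_{ij}=e^{F_0+1-R_i}Q_{ij}$.

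Take $\tilde\pi_i=\pi_i(1+R_i)/2$. We have
$$(1+R)e^{-\theta R}\le e^{\theta-1}/\theta,\qquad Q_{ij}^\theta Q_{ji}^{1-\theta}\le\theta^\theta(1-\theta)^{1-\theta}(Q_{ij}+Q_{ji}).$$
So the $(i,j)$ term is at most $e^{F_0}\pi_i\pi_j(Q_{ij}+Q_{ji})/2$, and these bounds sum to $e^{F_0}$.

Finally, $4\theta(1-\theta)=\operatorname{sech}^2\delta$ and $2\theta^\theta(1-\theta)^{1-\theta}=e^{\delta\tanh\delta}\operatorname{sech}\delta$. The latter quantity is at most $2$. It is also at most $\cosh\delta$, because concavity of $\tanh$ on $[0,\infty)$ gives $\delta\tanh\delta\le2\log\cosh\delta$. ∎

A *flag* is a pair $(x,\eta)$ with $|\eta|=1$ and $h:=\langle x,\eta\rangle\ge-1/100$. Define
$$
s=\tfrac12\sqrt{|x|^2+3},\quad\nu=\sqrt{h^2+3}-h,\quad u=\frac{x+\nu\eta}{2s},\quad v=\frac{x-\nu\eta}{2s},\quad\hat z=\frac{\nu\eta}{s^2}.
$$
Since $\nu^2+2h\nu=3$, we have
$$|u|=1,\quad x=s(u+v),\quad\hat z=\frac{u-v}s,\quad\frac3{4s}\le\nu\le\frac74,\quad|v|^2=1-\frac{h\nu}{s^2}\le1.03 .$$
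For two flags put
$$E=\langle\Delta x,\Delta\hat z\rangle,\qquad\Sigma=|\Delta\log s|+|\Delta v|,\qquad s_-=\min(s,s').$$

**Lemma C.3 (Comparison with the Sphere).** *There are absolute constants $c_1,c_2\in(0,1)$ such that $r=\min\{\nu s^2,100\}\,e^{-c_1|v|^2}$ has the following properties.*

1. *$1\le r\le100$ and $|\Delta\log r|\lesssim\Sigma$.*
2. *If $|\Delta u|\le c_2/s_-$, then $E\le\min(r,r')|\Delta u|^2-c\,\Sigma^2/s_-^2$.*
3. *If $|v|,|v'|\le1/2$, then $E\le|\Delta u|^2+O(|v|^2+|v'|^2)$.*

*Proof.* Write $p=1/s$ and $n=\nu\eta$. Then $u-v=pn$ and $\langle u,n\rangle=p(3+\nu^2)/4$.

**Step 1: one flag.** Let $l$ be the length of the component of $v$ orthogonal to $u$. Put
$$q=2+\langle u,v\rangle=3-\frac{p^2(3+\nu^2)}4,\qquad q_0=\frac{9-\nu^2}{3+\nu^2}.$$
Then $l^2=p^2\nu^2-(3-q)^2=(3-q)(q-q_0)$, so $0.97<q_0\le q<3$. With $X=u+v$ and $B=4-\langle v,X\rangle>0$, define
$$
\mathcal D=B^2-|X|^2|v|^2=(3-q)(9q_0-q),\qquad\Xi=1+\frac{9l^2}{\mathcal D}=\frac{8q}{9q_0-q}.
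$$
Thus $\mathcal D\gtrsim p^2$ and $1\le\Xi\le5$. Consider
$$
\Psi:=(3+\nu^2)\Big(\frac1\Xi-\frac1{\nu s^2}\Big)=\frac{9(9-\nu^2)}{8q}+\frac{4(q-3)}\nu-\frac{3+\nu^2}8 .
$$
This function is convex in $q$. Its value and slope at $q_0$ are
$$\frac{(\nu-1)^2(\nu^2+2\nu+9)}{3+\nu^2}\qquad\text{and}\qquad\frac4\nu-\frac{9(3+\nu^2)^2}{8(9-\nu^2)}.$$
The slope decreases in $\nu$ and exceeds $1/20$ at $\nu=5/4$. For $\nu\le5/4$ we therefore get
$$\Psi\ge(\nu-1)^2+(q-q_0)/20\gtrsim(q-2)^2+l^2=|v|^2 .$$
For $5/4\le\nu\le7/4$, the AM–GM inequality gives
$$\nu\Psi\ge\sqrt{18\nu(9-\nu^2)}-12-\nu(3+\nu^2)/8 .$$
The right side is concave in $\nu$ and exceeds $1/5$ at both endpoints.

So $\Psi\gtrsim|v|^2$ for all flags. It follows that $\min\{\nu s^2,100\}\ge\Xi+c_3|v|^2$ for an absolute $c_3\in(0,1)$. With $c_1=c_3/200$,
$$r\ge\Xi+c_3|v|^2/2 .\tag{3}$$
Next, $(\nu s^2)^2=3s^4-2s^6(1-|v|^2)\ge1$, and $\nu s^2\ge100$ whenever $s\ge134$. These facts give $|\Delta\log r|\lesssim\Sigma$ when $|\Delta\log s|\le1$. Otherwise that bound is trivial. This proves (1).

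**Step 2: two identities.** Put $\tau=\Delta s/\bar s$, $P=\Delta u+\tau\bar v$ and $Q=\Delta v+\tau\bar u$. Then $\Delta x=\bar s(P+Q)$ and $ss'\Delta\hat z=\bar s(P-Q)$, so
$$(1-\tau^2/4)E=|P|^2-|Q|^2 .\tag{4}$$
If $|v|\le1/2$, the relation $|u+v|^2=4-3p^2$ gives $|\log s|\lesssim|v|$. Thus (4) proves part (3).

For the second identity, insert $x=2u/p-n$ and $\hat z=p^2n$ into $E$, and use the formula for $\langle u,n\rangle$:
$$
pp'E=2\langle\Delta u,\Delta(p^3n)\rangle-\tfrac12\Delta p\;\Delta\big(p^3(3+|n|^2)\big)-pp'\langle\Delta n,\Delta(p^2n)\rangle .
$$
Let $\chi=(p^2+p'^2)/(2pp')\ge1$ and $\tilde n=(p^2n+p'^2n')/(p^2+p'^2)$. Regrouping with $\Delta(pn)=\Delta u-\Delta v$ gives
$$
\begin{aligned}
E={}&|\Delta u|^2-|\Delta v|^2+\Delta p\,\langle\bar n,\Delta v\rangle-\Big(3\chi+\frac{3-\langle n,n'\rangle}2\Big)(\Delta p)^2\\
&+\Delta p\,\langle\Delta u,4\chi\tilde n-\bar n\rangle-(\chi-1)|\Delta(pn)|^2 .
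\end{aligned}
$$

**Step 3: a crude bound.** Let $\Gamma=|\Delta v|^2+\chi(\Delta p)^2$. From $(\Delta\log s)^2\le(\Delta p)^2/(pp')$ we get $\Gamma\gtrsim\Sigma^2/s_-^2$. By symmetry, part (2) will follow from
$$E\le r|\Delta u|^2-c\,\Gamma .\tag{5}$$
Since $|n|,|n'|\le7/4$, the second identity gives
$$E\le|\Delta u|^2-0.4\,\Gamma+\chi\big(9|\Delta p||\Delta u|-(\Delta p)^2\big).$$
If $\chi\le2$, the last term is at most $41|\Delta u|^2$. If $\chi>2$, then $|\Delta p|\ge1/(2s_-)$, and the last term is nonpositive provided $c_2\le1/18$. Hence
$$E\le42|\Delta u|^2-0.4\,\Gamma.$$
This proves (5) when $\Gamma\ge200|\Delta u|^2$. It also proves (5) when $s\ge134$, because then $r\ge42$.

**Step 4: the remaining case.** Now $s<134$ and $\Gamma<200|\Delta u|^2$. Then $|\Delta u|,|\Delta v|,|\tau|\lesssim c_2$ and $\Gamma\asymp\tau^2+|Q|^2$.

The relation $4\Delta(s^2)=\Delta|x|^2$ reads
$$4\tau=\big\langle P+Q,\ \bar u+\bar v+\tfrac\tau4\Delta(u+v)\big\rangle .$$
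Put $\xi=B\tau-\langle Q,X\rangle$. Since $\Delta u\perp\bar u$, we obtain $\langle\Delta u,\bar v\rangle=\xi+O(c_2\sqrt\Gamma)$. By (4),
$$E=|\Delta u|^2+\Omega+O(c_2\Gamma),\qquad\Omega=2\tau\xi+|v|^2\tau^2-|Q|^2 .$$
Use $|X||Q|\ge|B\tau-\xi|$ and maximize over $\tau$ with $\xi$ fixed. This gives
$$\Omega\le\frac{|X|^2+2B+|v|^2}{\mathcal D}\,\xi^2=\frac{9\xi^2}{\mathcal D},$$
which also holds when $X=0$.

On the subspace $\xi=0$, the form $\Omega$ in $(\tau,Q)$ is negative definite, because $\mathcal D>0$. By compactness of the set of flags with $s\le134$,
$$\Omega\le(9/\mathcal D+c_3/4)\,\xi^2-c\,\Gamma .$$
Only the three vectors $u,v,Q$ occur here, so $c$ does not depend on $d$.

Finally, $\langle\Delta u,u\rangle=|\Delta u|^2/2$ gives
$$\xi^2\le l^2|\Delta u|^2+O\big(c_2(\Gamma+|v|^2|\Delta u|^2)\big).$$
Therefore
$$E\le\Big(\Xi+\big(\tfrac{c_3}4+O(c_2)\big)|v|^2\Big)|\Delta u|^2-(c-O(c_2))\,\Gamma .$$
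For small $c_2$, inequality (3) now yields (5). ∎

### C.3 Reduction and A Priori Bounds

We will choose small absolute constants in the order $\vartheta$, $\varepsilon$, $\omega_0$. Implied constants do not depend on them. Since $d\ge4$, we may assume $\mu\ge1$ and $\mu\asymp d$.

List the $N$ pairs $(M_y/\rho,z_{y,i}/\rho)$ as $(x_i,z_i)$ and call them *atoms*. Define
$$
A_{ij}=\exp\big(J-t\langle x_i-x_j,z_i\rangle+\mu V_i\big),\qquad V_i=\frac{|x_i|^2+|z_i|^2}2-1-\varepsilon\operatorname{dev}(x_i,z_i).
$$
For uniform $\pi$,
$$\sum_i\pi_i\log(A\pi)_i=F-F_\star-\frac{\varepsilon\mu}N\sum_i\operatorname{dev}(x_i,z_i).$$
It suffices to show that the left side is nonnegative.

Suppose it is negative. Minimize it jointly over $\pi$ and over common translations of the $x_i$. The minimum $F_0<0$ is attained by coercivity. From now on we work at this minimizer and discard the atoms outside the support of $\pi$.

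Let $x_\pi=\sum_i\pi_ix_i$. Centering would lower the quadratic term by $\mu|x_\pi|^2/2$, and $\operatorname{dev}$ is $2$-Lipschitz. Hence $|x_\pi|\le4\varepsilon\le1/100$.

Lemma C.2 and Jensen's inequality give $J-t\langle x-x_\pi,z\rangle+\mu V\le1$ for every atom. With $b=|z|$, and using $J\ge\mu L$, this implies
$$\langle x-x_\pi,z\rangle\ge\tfrac\omega2\,(L+|x|^2+b^2).$$
So $b>0$ and $(x,z/b)$ is a flag. Attach to the atom the quantities of Lemma C.3, together with
$$
w_0=\frac{bs^2}\nu,\qquad w=rw_0,\qquad D=\frac w{\omega s^2},\qquad a=\frac{w\,e^{c_1|v|^2}}{s^4}=b\min\Big\{1,\frac{100}{\nu s^2}\Big\}.
$$
Note that $z=w_0\hat z$.

Since $h+1/100\le3/\nu$, we have $b/(\omega\nu)\ge(L+|x|^2+b^2)/6$. In particular $b\le6/(\omega\nu)$. Using $\nu s\ge3/4$, we obtain
$$D\gtrsim L+s^2+b^2,\qquad\omega\lesssim a\lesssim\min\{\omega D,\,1/\omega\}.\tag{6}$$

Finally, put
$$
\beta=\log a,\quad T=\tanh\frac\beta2,\quad\gamma=4\log s,\quad\alpha=\gamma+\frac{\gamma^2}5,\quad f=\min\{a,\,4\log(1+a)\},
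$$
$$\Theta=T^2+\gamma^2+|v|^2 .$$
If $\Theta\le1/4$, then $a=b$, and both $x$ and $z$ lie within $O(\sqrt\Theta)$ of $u$. Thus $\operatorname{dev}\lesssim\Theta$ for every atom. Also $(|x|^2-1)/2=2(e^{\gamma/2}-1)\ge\alpha$, because $\gamma\ge2\log(3/4)$. Therefore
$$V\ge\frac{a^2-1}2+\alpha-O(\varepsilon\Theta).\tag{7}$$

### C.4 A Positive Definite Kernel

For two atoms let $\delta=\frac12\Delta\log w$, $\delta_a=\frac12\Delta\log a$ and $H=2ww'/(w+w')$. With $G(\xi)=(1-\varepsilon)\operatorname{sech}\xi+\varepsilon$, define
$$
K^0=\operatorname{sech}^{d/2}(\delta)\,G(\delta_a)\exp\Big(J-\frac{tH}2|\Delta u|^2+\frac\mu2\big(ff'-1+\alpha+\alpha'-\vartheta\Theta-\vartheta\Theta'\big)\Big).
$$
This kernel is positive semidefinite by the Schur product theorem. Indeed, the factor $\operatorname{sech}^{d/2}(\delta)e^{-tH|\Delta u|^2/2}$ is (1). The kernels $e^{\mu ff'/2}$ and $\operatorname{sech}\delta_a=2\sqrt{aa'}\int_0^\infty e^{-(a+a')\xi}d\xi$ are positive semidefinite. The remaining factor has rank one.

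Adjoin *reference atoms* $(u,u)$ for $|u|=1$. They have $w=a=f=1$, $\alpha=\Theta=0$ and $D=1/\omega$. The $\sigma$-average of $K^0$ between a given atom and the reference atoms is
$$
\psi^0=\operatorname{sech}^{d/2}\Big(\frac\ell2\Big)G\Big(\frac\beta2\Big)\frac{\phi(tH_1)}{\phi(t)}\exp\Big(\frac\mu2(f-1+\alpha-\vartheta\Theta)\Big),\tag{8}
$$
where $\ell=\log w=\beta+\gamma-c_1|v|^2$ and $H_1=2w/(1+w)$. For a reference atom, $\psi^0=1$.

**Lower bound for $\psi^0$.** Write $\operatorname{lc}(\xi)=\log\cosh(\xi/2)$. Then $\log H_1=\ell/2-\operatorname{lc}(\ell)$, and
$$\operatorname{lc}(\ell)\le\operatorname{lc}(\beta)+\frac{|T\gamma|}2+\frac{\gamma^2}8+\frac{c_1|v|^2}2 .\tag{9}$$
By (6) we have $|\beta|\lesssim L$, so $\operatorname{lc}(\beta)$ and $\operatorname{lc}(\ell)$ are $O(L\Theta)$. Moreover,
$$(H_1-1)^2=\tanh^2(\ell/2)\lesssim\Theta,\qquad\frac k{tH_1}\lesssim\omega+\frac1D\lesssim\frac1L .$$
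Since $k\ge3/2$, Lemma C.1 gives $(d-2\mu)/\mu\le\frac23+O(\omega)$ and $2/\mu\le\frac43+O(\omega)$. Inserting (2) into (8) therefore gives
$$
\frac2\mu\log\psi^0\ge f-1-\beta+\frac{\gamma^2}5+c_1|v|^2-\frac23\operatorname{lc}(\ell)+\frac43\log G\Big(\frac\beta2\Big)-\big(\vartheta+O(L^{-1})\big)\Theta .
$$
We have $\log G(\beta/2)\ge-\operatorname{lc}(\beta)+I$, where $I=(\operatorname{lc}(\beta)+\log\varepsilon)_+$. By (9), the right side is at least
$$
\Big[f-1-2\log\frac{1+a}2\Big]+\frac{7\gamma^2}{60}-\frac{|T\gamma|}3+\frac{2c_1}3|v|^2+I-\big(\vartheta+O(L^{-1})\big)\Theta .
$$
If $f=a$, the bracket equals
$$2T^2\int_0^1\frac{\xi\,d\xi}{(1-T\xi)^2}\ge(2\log2-1)\,T^2.$$
Otherwise it is at least $2\log2-1$. In both cases it is at least $T^2/3$. The form $T^2/3-|T\gamma|/3+7\gamma^2/60$ is positive definite. So, for small $\vartheta$ and $\omega_0$, there is an absolute $c_4\in(0,1)$ with
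$$\log\psi^0\ge c_4\mu\Theta+\mu I/2 .\tag{10}$$

**Narrowing the widest Gaussians.** Let $\Lambda=\max\{1,L^2/D\}\lesssim L$ and $w^*=\Lambda w$. Define $K^1$ by replacing $w,w'$ with $w^*,w'^*$ in $\delta$ and $H$, and multiplying by $(\Lambda\Lambda')^{-d/4}$. Then $K^1$ is positive semidefinite and $K^1\le K^0$. Reference atoms have $\Lambda=1$.

Let $\psi$ be the average of $K^1$ against the reference atoms. Since $\tau^k\phi(\tau)$ is nondecreasing, $\psi\ge\Lambda^{-d}\psi^0$. If $\Lambda>1$, then $a\lesssim\omega L^2$ by (6). In that case $I\ge L/4$ for small $\omega_0$, so $\mu I/2\ge d\log\Lambda$. Thus (10) gives, for every atom,
$$\psi\ge m:=1+c_4\min\{1,\Theta\}.$$

Set $\kappa=K^1/(\psi\psi')$, so that $mm'\kappa\le K^0$. Represent $K^1$ as a Gram kernel. The mean of the reference vectors is a unit vector, and its inner product with the vector of an atom is $\psi$. By Cauchy–Schwarz, with $\tilde\pi$ from Lemma C.2,
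$$\sum_{i,j}\tilde\pi_i\tilde\pi_j\,m_im_j\kappa_{ij}\ge\Big(\sum_i\tilde\pi_im_i\Big)^2.\tag{11}$$

### C.5 Comparison of Kernels

For two atoms put
$$\theta=\frac{w_0'}{w_0+w_0'},\qquad\delta_0=\tfrac12\Delta\log w_0,\qquad H_0=\frac{2w_0w_0'}{w_0+w_0'} .$$
Since $z=w_0\hat z$, the kernel of Lemma C.2 is
$$K=W(\theta)\exp\Big(J-\frac{tH_0}2E+\mu\big(\theta V+(1-\theta)V'\big)\Big).$$
We will prove that every pair satisfies
$$K\ge mm'\kappa-(m-1)-(m'-1).\tag{12}$$
This completes the proof. Indeed, with $\tilde m=\sum_i\tilde\pi_im_i$, Lemma C.2 and (11) give
$$e^{F_0}\ge\tilde m^2-2(\tilde m-1)\ge1,$$
contradicting $F_0<0$.

**An estimate for all pairs.** Label the atoms so that $D\le D'$. Put $T_a=|\tanh\delta_a|$ and $U=\min\{1,T_a+\Sigma\}$. Then $T_a^2\lesssim\Theta+\Theta'$.

By Lemma C.3(1), the numbers $\delta_0,\delta,\delta_a$ differ by $O(\Sigma)$. Within distance $O(\Sigma)$ of $\delta_a$ we have $|\tanh|\lesssim U$. Also,
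$$G(\delta_a)\le\max\{\operatorname{sech}\delta_a,\tfrac12\}\,(1+2\varepsilon T_a^2).$$
Using $d/2\ge2$ and $a\ge f$, we obtain
$$
\begin{aligned}
\log W(\theta)&\ge\log\big(\operatorname{sech}^{d/2}(\delta)\,G(\delta_a)\big)-O(\Sigma U)-2\varepsilon T_a^2,\\
\theta a^2+(1-\theta)a'^2&=aa'\,\frac{\cosh(2\delta_a-\delta_0)}{\cosh\delta_0}\ge ff'-O(\Sigma Uff'),\\
\theta\alpha+(1-\theta)\alpha'&=\bar\alpha-\tfrac12\tanh(\delta_0)\,\Delta\alpha\ge\bar\alpha-O\big(\Sigma U(1+|\gamma|+|\gamma'|)\big).
\end{aligned}
$$

By (6), we have $|\gamma|,f\lesssim\log D$ and $f'\lesssim L$. Also $|\gamma'|\lesssim\log D+\Sigma$. If $D\ge\omega^{-1/2}$, then $L\le2\log D$; otherwise $f\le a\lesssim\sqrt\omega$. In both cases $ff'\lesssim\log^2D$.

Combining these bounds with (7) and $U(1+\Sigma)\le T_a+2\Sigma$ gives
$$
\begin{aligned}
\log\frac K{K^0}\ge{}&\frac t2\big(H|\Delta u|^2-H_0E\big)+\mu\Big(\frac\vartheta2-O(\varepsilon)\Big)(\Theta+\Theta')\\
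&-O\big(\mu\,\Sigma\,(T_a+\Sigma)\log^2D\big).
\end{aligned}\tag{13}
$$

**Near pairs: $|\Delta u|\le c_2/s_-$.** We have $H\ge\min(r,r')H_0$ and $H_0\gtrsim\omega Ds_-^2$. By Lemma C.3(2), the first term of (13) is at least $c\mu D\Sigma^2$.

Since $D\gtrsim L$ is large, this absorbs the last term of (13), up to an error $O(\mu T_a^2D^{-1}\log^4D)$. The middle term absorbs that error once $\varepsilon$ and $\omega_0$ are small relative to $\vartheta$. Hence $K\ge K^0\ge mm'\kappa$, and (12) holds.

**Far pairs: $|\Delta u|>c_2/s_-$.** Use stars for quantities computed from $w^*$. In particular $D^*=\max\{D,L^2\}$. By (8),
$$
\begin{aligned}
\kappa={}&e^{J-tH^*|\Delta u|^2/2}\left(\frac{\cosh(\ell^*/2)\cosh(\ell'^*/2)}{\cosh\delta^*}\right)^{d/2}\frac{G(\delta_a)}{G(\beta/2)\,G(\beta'/2)}\\
&\times\frac{\phi(t)^2}{\phi(tH_1^*)\,\phi(tH_1'^*)}\;e^{\mu(f-1)(f'-1)/2}.
\end{aligned}
$$
We bound the factors in order.

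- We have $J\lesssim\mu L$ and $tH^*|\Delta u|^2\ge c_2^2\mu D^*$.
- The ratio of hyperbolic cosines is at most $e^{|\ell^*|}$, and $|\ell^*|\lesssim L+\log D^*$ by (6).
- The ratio of values of $G$ is at most $\varepsilon^{-2}$.
- The ratio of values of $\phi$ is at most $4^k$, since $H_1^*,H_1'^*\le2$.
- We have $(f-1)(f'-1)\le1+ff'\lesssim\log^2D^*$.

Since $D^*\ge L^2$, it follows that $\kappa\le e^{-c\mu L^2}$ for small $\omega_0$.

If $\max(\Theta,\Theta')\ge1/4$, the right side of (12) is at most $4\kappa-c_4/4<0$, so (12) holds.

Otherwise $H_0\asymp1$, $\log D\lesssim L$ and $\Sigma^2\lesssim\Theta+\Theta'$. Lemma C.3(3), the inequality $H\ge H_0$, and (13) give $\log(K/K^0)\ge-O(t(\Theta+\Theta'))$. Hence
$$K\ge mm'\kappa-O\big(t\kappa(\Theta+\Theta')\big).$$
Now $t\kappa\le\mu e^{L-c\mu L^2}$ tends to $0$ as $\omega\to0$, uniformly in $\mu\ge1$. The error is therefore at most $c_4(\Theta+\Theta')$ for small $\omega_0$. This proves (12), and with it Theorem 3.2. ∎

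## Appendix D. Proof of Theorem 3.3

Here constants may depend on $d$ and $\omega$. Minimizers exist by coercivity. For fixed $M$, all features of one class minimize the same strictly convex function. This gives (NC1).

A spherical $n$-design is a finite set on which every polynomial of degree at most $n$ has the same mean as under $\sigma$. By [12], there is $b_d$ such that for every $n\ge1$ and every $C\ge b_dn^{d-1}$, the sphere $\mathbb S^{d-1}$ carries an $n$-design with $C$ points.

Take such a design $\{u_y\}$ with $n\asymp C^{1/(d-1)}$, and put $M_y=z_{y,i}=\rho u_y$. Truncating the series of $e^{t\langle u,u_y\rangle}$ at degree $n$, and using $\int e^{tu_1}d\sigma\ge1$, gives
$$\min F-F_\star\le\xi_C:=\frac{2e^t\,t^{n+1}}{(n+1)!}\le\exp\big(-c'C^{1/(d-1)}\log C\big)$$
for large $C$.

Now take any global minimizer. By Theorem 3.2 and (NC1), every class has deviation at most $C\xi_C/(c_0d)$. So there are unit vectors $u_y$ such that $M_y$ and $\bar z_y$ lie within $O(\sqrt{C\xi_C})$ of $\rho u_y$. This proves (NC2) and the norm statement of (NC3). Expanding the squares gives (NC4).

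Replacing $M_y$ and $\bar z_y$ by $\rho u_y$ changes $F$ by $O(\sqrt{C\xi_C})$. Proposition 3.1 with $\tau=t$ then bounds the mean of each harmonic of positive degree by $O_Y((C\xi_C)^{1/4})$. On the sphere, every polynomial is a finite sum of harmonics. Taking $c<c'/4$ finishes the proof. ∎

## Appendix E. Proof of Theorem 4.1

For $d=2$ we have $\phi(\tau)=e^{-\tau}I_0(\tau)$, where $I_j$ denotes the modified Bessel function. Put $m=I_1/I_0$. Then $m(t)=1-\omega$ and $m'(\tau)=1-m^2-m/\tau$. In particular $t\to\infty$ as $\omega\to0$.

Split the classes into two groups whose sizes differ by at most one, and give each group equally spaced directions $u$. For small real $\alpha,\beta$, set
$$(M_y,z_{y,i})=\rho\,\big((1\pm\alpha)u,\ (1\pm\beta)u\big),$$
with the upper signs in one group and the lower signs in the other. As $C\to\infty$, $F$ converges to
$$
\frac12\sum_\pm\log\frac{I_0\big(t(1+\alpha)(1\pm\beta)\big)+I_0\big(t(1-\alpha)(1\pm\beta)\big)}2-t(1+\alpha\beta)+\omega t\Big(1+\frac{\alpha^2+\beta^2}2\Big).
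$$
This equals $F_\star+\frac t2(A_1\alpha^2-2\alpha\beta+A_2\beta^2)+o(\alpha^2+\beta^2)$, where, evaluating at $t$,
$$A_1=\omega+t(m'+m^2)=1+t-2m,\qquad A_2=\omega+tm'=1-2m+t(1-m^2).$$
The standard expansion $m=1-\frac1{2t}-\frac1{8t^2}-\frac1{8t^3}+O(t^{-4})$ gives
$$A_1=t-1+O(t^{-1}),\qquad A_2=\frac1t+\frac3{8t^2}+O(t^{-3}),\qquad A_1A_2=1-\frac5{8t}+O(t^{-2}).$$
For small $\omega$ the quadratic form is therefore indefinite. A suitable fixed $(\alpha,\beta)$ gives $\limsup_C\min F<F_\star$.

Suppose the second assertion failed. Then, along a sequence $C\to\infty$, some minimizers would lie uniformly within $o(1)$ of configurations $M_y=z_{y,i}=\rho_Cu_y$ with $|u_y|=1$. Proposition 3.1 would give
$$\min F\ge\log\phi(\rho_C^2)+\omega\rho_C^2-o(1)\,(1+\rho_C).$$
Since $\log\phi(\tau)+\omega\tau$ grows linearly as $\tau\to\infty$, the right side is at least $F_\star-o(1)$. This contradicts $\limsup_C\min F<F_\star$. ∎
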